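# Least Action, Twice: A Short Proof of Identifiability for Feedback-Controlled Latent Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired snapshots of a developing tissue support a mechanistic model only to the extent that they determine it. Sun and Zhang recently showed that, in their feedback-controlled latent flow, the snapshots determine the latent state, the decoder and the feedback matrix up to a global similarity. Their proof joins a second-order rigidity lemma to a separate argument from optimal transport. We show that one observation does both jobs. The change of coordinates between two equivalent models multiplies kinetic energy by a constant, so it preserves motions of least action. For one cell these motions are straight segments, which forces the change of coordinates to be a similarity. For the population the least-action motion is the model's own velocity field, which is therefore identified as well. The proof is self-contained, uses only first derivatives, and holds in every latent dimension.

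## 1 Introduction

Sequencing destroys the cells that it measures, so a developmental experiment records a sequence of distributions and no trajectories. Many different dynamics can produce the same distributions [2]. A latent variable model adds a second ambiguity, because its coordinates can be changed without changing its predictions.

The scIFLF model of Sun and Zhang [1] controls both ambiguities. Its decoder is a scaled isometry, and its velocity field has the least kinetic energy compatible with the snapshots. The main theorem of [1] states that two such models of the same data differ by a **global similarity transformation**. The proof first shows that the change of coordinates is affine, using a Liouville-type lemma obtained by permuting the indices of second derivatives. It then transforms the densities and the continuity equation in order to compare the velocities.

We show that the rigidity lemma can be dropped. A straight segment traversed at constant speed also minimizes kinetic energy. The argument that identifies the velocity therefore identifies the coordinates too, when it is applied to a single cell.

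Our contributions are the following. (1) We prove the full identifiability theorem by using one least-action argument twice. (2) The proof needs only $C^1$ decoders and velocities, allows $d=1$, and uses no moment condition. (3) The original proof takes for granted that equal observations force equal decoder images. We show that this step can be dispensed with when the latent space is $\mathbb R^d$, and that on a general domain it must be read as part of the hypotheses.

## 2 Related Work

**Isometric Decoders and Rigidity.** The recovery of isometric coordinates up to a rigid motion underlies Isomap [3] and Hessian eigenmaps [4], and was applied to disentanglement in [5]. Comparing two models by composing one decoder with the inverse of the other is standard [6, 7, 8]. The resulting map is usually shown to be affine in one of three ways.

- The *differential* route shows that all second derivatives vanish. It is used in [1] and in [9, Appendix A.2], which [6] cites as a simple proof.
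- The *metric* route first shows that the map preserves distances locally, and then that distance-preserving maps are affine. See [10], and [7] for convex latent spaces.
- The *harmonic* route, designed for maps of low regularity, uses the Piola identity and elliptic regularity [11].

Our Step 1 instead borrows two textbook ideas from Riemannian geometry [12]: shortest paths of constant speed minimize energy, and isometries preserve geodesics. In flat space they reduce to completing a square, which we do explicitly.

**Least Action and Population Dynamics.** The kinetic formulation of optimal transport is due to Benamou and Brenier [13]. The minimal velocity field of a curve of measures is studied in [14] and is used to learn dynamics from snapshots in, for example, [15]. What snapshots determine without such a selection rule is examined in [16]. The theorem below is due to Sun and Zhang [1], as are the ideas of transporting the minimizing field and averaging its Jacobian. We know of no other proof of their theorem. What we add is the observation that their transport argument also supplies the geometric half of the result.

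## 3 Model

We recall the model of [1]. Throughout, $J_f$ is the Jacobian of $f$, and $\overset{\mathrm{law}}{=}$ denotes equality in distribution.

**Latent Dynamics.** The state $Z_t$ of a random cell moves in an open set $\mathcal Z\subseteq\mathbb R^d$, $d\ge1$, during a time interval $[0,T]$, according to

$$
\dot Z_t=v(Z_t),\qquad v(z)=g(z)+\mathbf B\,(M(z)-z). \tag{1}
$$

Here $g$ is the drift, $M$ is the target map, and $\mathbf B\in\mathbb R^{d\times d}$ is the feedback matrix. We write $\rho_t$ for the density of $Z_t$. The pooled density $\rho$ is the average of the $\rho_t$ over the observation times, with weights that do not depend on the model.

**Observations Generation.** An expression decoder $\phi_x$, a spatial decoder $\phi_w$ and a known weight $\gamma>0$ form the joint decoder

$$
\Phi=(\phi_x,\gamma\phi_w):\mathcal Z\to\mathbb R^{G+2}.
$$

The snapshot $p_t$ is the law of $\Phi(Z_t)$. Spatial coordinates are standardized by a fixed rule that depends only on the slice, so equal laws of the raw data give equal laws $p_t$.

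## 4 Identifiability Theory

How can two parameter sets $\theta=\{\phi_x,\phi_w,g,\mathbf B,M\}$ and $\tilde\theta$ with the same snapshots differ? Informally, each of them measures speed as it is measured in the observation space, up to a choice of unit. They must therefore agree on which motions cost least, and this leaves room only for a similarity. A tilde marks every object that belongs to the second model.

### 4.1 Assumptions & Identifiability Theorem

Each of the following assumptions is implied by the one with the same number in [1].

**Assumption 1 (Injectivity & Isometry).** *The decoder $\Phi$ is a $C^1$ diffeomorphism of $\mathcal Z$ onto an embedded submanifold $\mathcal M\subset\mathbb R^{G+2}$, and for some constant $\eta>0$,*

$$
J_\Phi(z)^\top J_\Phi(z)=\eta^2\mathbf I_d\qquad(z\in\mathcal Z). \tag{2}
$$

The main text of [1] also phrases this condition through pairwise distances. That version implies (2), but it excludes curved decoders such as a rolled sheet. We use only (2), as does the proof in [1].

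Call a measurable field $u(z,t)$ *admissible* if it solves the continuity equation $\partial_t\rho_t+\nabla\cdot(\rho_tu)=0$ in the usual weak sense. That is, $\rho_tu$ is locally integrable and

$$
\int_0^T\mathbb E\big[(\partial_tf+\nabla f\cdot u)(Z_t,t)\big]\,dt=0
\qquad\text{for all }f\in C_c^\infty(\mathcal Z\times(0,T)). \tag{3}
$$

**Assumption 2 (Benamou–Brenier Dynamics).** *The densities $\rho_t$ are positive on connected supports. Up to null sets of $\rho_t(z)\,dz\,dt$, the field $v$ is the only minimizer, among admissible fields, of the action*

$$
\mathcal A(u)=\int_0^T\mathbb E\,\|u(Z_t,t)\|^2\,dt. \tag{4}
$$

The word "support" needs a precise meaning, and we allow either of two readings.

- **(S1)** The latent supports are the connected open sets $\mathcal Z$ and $\tilde{\mathcal Z}$ themselves. The observed supports are their images, so models with equal snapshots have $\mathcal M=\tilde{\mathcal M}$. This is the reading used in the proof in [1]. Here we put $K=\mathcal Z$.
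- **(S2)** We have $\mathcal Z=\tilde{\mathcal Z}=\mathbb R^d$, as in the model section of [1], and the topological support of each $\rho_t$ is the closure of a connected open set $\Omega_t$. No relation between $\mathcal M$ and $\tilde{\mathcal M}$ is assumed. Here $K$ is the closure of $\bigcup_t\Omega_t$, so $K=\mathbb R^d$ if the densities are positive everywhere.

**Assumption 3 (Regularity).** *The field $v$ is $C^1$, and $J_v$ is integrable with respect to $\rho$.*

**Assumption 4 (Canonical Normalization).** *We have $\mathbf B=-\mathbb E_\rho[J_v]$.*

The last assumption fixes how the velocity in (1) is divided between drift and feedback. We can now state the theorem, whose proof is in Appendix A.1.

**Theorem 1 (Identifiability up to Similarity; Sun and Zhang [1]).** *Let $\theta$ and $\tilde\theta$ satisfy Assumptions 1–4 with the same weight $\gamma$, and suppose that $p_t=\tilde p_t$ for all $t\in[0,T]$. Put $\lambda=\eta/\tilde\eta$. Then there are $\mathbf Q\in O(d)$ and $m\in\mathbb R^d$, independent of time, such that for all $t\in[0,T]$ and $z\in K$,*

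$$
\tilde Z_t\overset{\mathrm{law}}{=}\lambda\mathbf QZ_t+m,\qquad
\tilde{\mathbf B}=\mathbf Q\mathbf B\mathbf Q^\top,\qquad
\tilde\Phi(\lambda\mathbf Qz+m)=\Phi(z). \tag{5}
$$

*In particular, the latent states that the two models assign to one observed cell satisfy $\tilde Z=\lambda\mathbf QZ+m$. Moreover, $\tilde v(\lambda\mathbf Qz+m)=\lambda\mathbf Qv(z)$ on $K$.*

**Remark 1 (What the proof saves).** Compared with [1], the proof has no rigidity lemma, no second derivatives, no Jacobian determinants and no appeal to the theory of Wasserstein gradient flows. One could also avoid second derivatives by inserting the metric route of Section 2 into the original proof. That would require three different arguments: preservation of distances, affinity of distance-preserving maps, and transport of a minimizer. We need only the third.

**Remark 2 (Uniqueness hides no difficulty).** The uniqueness in Assumption 2 is a hypothesis in [1], and it is automatic whenever the minimum is finite. If $u$ and $u'$ are minimizers, their average is admissible, and the parallelogram law gives

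$$
\mathcal A\big(\tfrac{u-u'}2\big)=\tfrac12\mathcal A(u)+\tfrac12\mathcal A(u')-\mathcal A\big(\tfrac{u+u'}2\big)\le0 .
$$

### 4.2 Biological Interpretability: Gene Velocity Identification

As noted in [1], the remaining similarity disappears in gene space. Write $\tilde z=\lambda\mathbf Qz+m$. Differentiating the last identity in (5) gives $J_{\tilde\phi_x}(\tilde z)\,\lambda\mathbf Q=J_{\phi_x}(z)$ on the interior of $K$, and hence on $K$ by continuity. Applying both sides to $v(z)$ yields

$$
J_{\tilde\phi_x}(\tilde z)\,\tilde v(\tilde z)=J_{\phi_x}(z)\,v(z).
$$

The two models thus assign the same expression velocity to each cell.

## 5 Discussion

**Conclusion.** An isometric decoder makes kinetic energy a property of the observed motion, up to one constant. Least action with prescribed endpoints then determines the latent coordinates, and least action with prescribed snapshots determines the dynamics.

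**Limitations and Prospects.** Like the original result, Theorem 1 concerns exact distributions known at all times, and it treats supports that are domains or their closures. It gives no estimate for finitely many snapshots or approximately isometric decoders, although the stability results of [6] may help with the latter. We have not revisited the prototype and unbalanced extensions in [1].

## References

[1] J. Sun and K. Zhang. Identifiable feedback-controlled latent flow for unpaired single-cell spatio-temporal dynamics. *NeurIPS*, 2026. arXiv:2612.35877.

[2] C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky, and A. M. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 115(10):E2467–E2476, 2018.

[3] J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290:2319–2323, 2000.

[4] D. L. Donoho and C. Grimes. Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data. *PNAS*, 100(10):5591–5596, 2003.

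[5] D. Horan, E. Richardson, and Y. Weiss. When is unsupervised disentanglement possible? *NeurIPS*, 2021.

[6] S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024. arXiv:2503.15355.

[7] W. Nelson, M. Fumero, T. Karaletsos, and F. Locatello. Statistical and structural identifiability in representation learning. *ICLR*, 2026. arXiv:2603.11970.

[8] S. Syrota, A. Lopez I Serrano, J. Franck, and S. Hauberg. Identifiable alignment of unpaired representations. *NeurIPS*, 2026. arXiv:2611.11460.

[9] A. Hyvärinen, I. Khemakhem, and R. Monti. Identifiability of latent-variable and structural-equation models: from linear to nonlinear. arXiv:2302.02672, 2023.

[10] P. G. Ciarlet. *Mathematical Elasticity, Volume I: Three-Dimensional Elasticity*. North-Holland, 1988.

[11] R. Kupferman, C. Maor, and A. Shachar. Reshetnyak rigidity for Riemannian manifolds. arXiv:1701.08892, 2017.

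[12] M. P. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

[13] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84(3):375–393, 2000.

[14] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[15] T. Blickhan, J. Berman, A. Stuart, and B. Peherstorfer. DICE: Discrete inverse continuity equation for learning population dynamics. arXiv:2507.05107, 2025.

[16] N. D. Nguyen and V. Malysheva. Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

## Appendix

## A Details on Identifiability Theory

Section A.1 proves Theorem 1 under (S1) and replaces the whole proof in [1], including its rigidity lemma. Section A.2 extends the result to (S2), and Section A.3 shows that some convention on supports is necessary.

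### A.1 Proof of Main Identifiability Theorem 1

Both decoders are diffeomorphisms onto $\mathcal M$, so

$$
h:=\tilde\Phi^{-1}\circ\Phi:\mathcal Z\to\tilde{\mathcal Z}
$$

is a $C^1$ diffeomorphism. Applying $\tilde\Phi^{-1}$ to the equal snapshots gives $\tilde Z_t\overset{\mathrm{law}}{=}h(Z_t)$. Differentiating $\tilde\Phi\circ h=\Phi$ in a direction $a$ and taking norms with (2) gives

$$
\|J_h(z)\,a\|=\lambda\|a\|\qquad(z\in\mathcal Z,\ a\in\mathbb R^d). \tag{6}
$$

Thus $h$ multiplies every speed by $\lambda$. We use the following evident fact twice.

> **(★)** A bijection between two sets of competitors that multiplies every action by $\lambda^2$ takes minimizers to minimizers.

**Step 1: Least Action for One Cell.** The action of a $C^1$ path $c:[0,1]\to\mathbb R^d$ from $x$ to $y$ is

$$
\int_0^1\|\dot c\|^2\,ds=\|y-x\|^2+\int_0^1\|\dot c-(y-x)\|^2\,ds .
$$

Its only minimizer is therefore the segment $c(s)=x+s(y-x)$.

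Around any point of $\mathcal Z$, choose an open ball $D\subset\mathcal Z$ so small that $h(D)$ lies in a ball contained in $\tilde{\mathcal Z}$. Let $x,y\in D$. The map $c\mapsto h\circ c$ is a bijection from the paths in $\mathcal Z$ joining $x$ to $y$ onto the paths in $\tilde{\mathcal Z}$ joining $h(x)$ to $h(y)$. By (6), it multiplies action by $\lambda^2$. Each of the two sets of paths contains its segment, so (★) gives

$$
h\big(x+s(y-x)\big)=h(x)+s\big(h(y)-h(x)\big)\qquad(0\le s\le1).
$$

Differentiating at $s=0$ yields $h(y)=h(x)+J_h(x)(y-x)$, so $h$ is affine on $D$. Since $\mathcal Z$ is connected, $J_h$ is constant and $h$ is affine on $\mathcal Z$. By (6),

$$
h(z)=\lambda\mathbf Qz+m\qquad\text{for some }\mathbf Q\in O(d),\ m\in\mathbb R^d .
$$

This proves the first and third identities in (5).

**Step 2: Least Action for the Population.** Match each field $u$ on $\mathcal Z$ with the field $\tilde u$ on $\tilde{\mathcal Z}$ given by $\tilde u(h(z),t)=\lambda\mathbf Qu(z,t)$. Match test functions by $\tilde f(h(z),t)=f(z,t)$. Both correspondences are bijections, and the chain rule gives

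$$
(\partial_t\tilde f+\nabla\tilde f\cdot\tilde u)(h(z),t)=(\partial_tf+\nabla f\cdot u)(z,t).
$$

Since $\tilde Z_t\overset{\mathrm{law}}{=}h(Z_t)$, definition (3) shows that $\tilde u$ is admissible exactly when $u$ is. Likewise, (4) gives $\tilde{\mathcal A}(\tilde u)=\lambda^2\mathcal A(u)$. By (★) and Assumption 2, the two models' velocities are matched with each other:

$$
\tilde v(h(z))=\lambda\mathbf Qv(z) \tag{7}
$$

almost everywhere for $\rho_t(z)\,dz\,dt$. Both sides are continuous and the densities are positive, so (7) holds throughout $\mathcal Z$.

**Step 3: Identification of $\mathbf B$.** Differentiating (7) gives $J_{\tilde v}\circ h=\mathbf QJ_v\mathbf Q^\top$. The map $h$ carries each $\rho_t$ to $\tilde\rho_t$, and hence $\rho$ to $\tilde\rho$. By Assumptions 3 and 4,

$$
\tilde{\mathbf B}=-\mathbb E_{\tilde\rho}[J_{\tilde v}]=-\mathbb E_\rho[J_{\tilde v}\circ h]=\mathbf Q\mathbf B\mathbf Q^\top. \qquad\square
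$$

### A.2 Relaxation to Moving Supports and Unequal Images

Now assume (S2), and put $\Omega=\bigcup_t\Omega_t$, so that $K=\overline\Omega$. We check that the three steps still apply.

**The set $\Omega$ is connected.** For an open set $W\subset\mathbb R^d$, let $I(W)=\{t:\mathbb P(Z_t\in W)>0\}$. Trajectories are continuous, so Fatou's lemma shows that $I(W)$ is relatively open in $[0,T]$. Suppose that $\Omega$ were the disjoint union of nonempty open sets $W_1$ and $W_2$. Each $\Omega_t$ would lie in one of them, and its closure would miss the other. Then $I(W_1)$ and $I(W_2)$ would disconnect $[0,T]$, which is impossible.

**One similarity matches the decoders on $K$.** Let $U=\{z\in\Omega:\Phi(z)\in\tilde{\mathcal M}\}$. We have $\Phi(Z_t)\in\tilde{\mathcal M}$ almost surely for each $t$, so $U$ is dense in $\Omega$. Hence $\Phi(\Omega)$ lies in the closure of $\tilde{\mathcal M}$. An embedded submanifold is open in its closure, so $U$ is open.

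Let $C$ be a connected component of $U$. On $C$, the map $\tilde\Phi^{-1}\circ\Phi$ is injective, is $C^1$, and satisfies (6). By the inverse function theorem it is a diffeomorphism onto an open set. Step 1 therefore gives a similarity $h(z)=\lambda\mathbf Qz+m$ of $\mathbb R^d$ with $\tilde\Phi\circ h=\Phi$ on $C$.

By continuity this identity also holds on $\overline C$. So $\overline C\cap\Omega$ is a connected subset of $U$ containing $C$, and it must equal $C$. Thus $C$ is open and closed in $\Omega$, whence $C=\Omega$ and $\tilde\Phi\circ h=\Phi$ on $K$. Since $Z_t\in K$ almost surely, we again have $\tilde Z_t\overset{\mathrm{law}}{=}h(Z_t)$.

**The dynamics agree on $K$.** Step 2, applied to $h:\mathbb R^d\to\mathbb R^d$, gives (7) almost everywhere for $\rho_t(z)\,dz\,dt$. Let $W$ be the open set on which (7) fails. Then $I(W)$ is relatively open and has measure zero, so it is empty. Hence (7) holds on the open set $\Omega$. Both (7) and its derivative extend to $K$ by continuity. As $\rho$ is concentrated on $K$, Step 3 applies unchanged. $\square$

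### A.3 Necessity of a Convention on Supports

On a proper subdomain of $\mathbb R^d$, equal snapshots and positive densities do not by themselves give $\mathcal M=\tilde{\mathcal M}$. Take $\mathcal Z=\tilde{\mathcal Z}=(0,2\pi)\times\mathbb R$ and

$$
\Phi(s,y)=(\cos s,\ y,\ \sin s),\qquad \tilde\Phi(s,y)=(-\cos s,\ y,\ -\sin s).
$$

In both models let $g=0$ and $\mathbf B=0$, with $s$ uniform and $y$ an independent standard Gaussian. Both decoders are embeddings that satisfy (2), the zero field is the unique minimizer of (4), and the snapshots coincide.

The two images are the same cylinder cut along different lines. States with the same observation satisfy $\tilde s=s+\pi$ for $s<\pi$ and $\tilde s=s-\pi$ for $s>\pi$. No single similarity does this, even almost everywhere. On a general domain, the equality of images used in [1] and recorded in (S1) is therefore indispensable.
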